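# NECESSARY AND SUFFICIENT CONDITIONS FOR STABLE LIMITS OF MARTINGALE TRANSFORMS

Claude

*Autonomous unpublished manuscript*

We consider sums $\sum_{t\le n}G_tY_t$, where the noise $(Y_t)$ is i.i.d. and the matrices $G_t$ form a predictable stationary ergodic sequence. Suppose that $G_1Y_1$ is regularly varying with index $\alpha\in(0,2)$, that the noise is centered if $\alpha>1$ and symmetric if $\alpha=1$, and that a nondegeneracy condition holds. We show that the functional stable limit theorem holds for all coefficient sequences with a given marginal law if and only if the ratios $P(|G_1Y_1|>x\mid G_1)/P(|G_1Y_1|>x)$ are uniformly integrable. It holds conditionally on almost every past, for all these sequences, if and only if the ratios have an integrable majorant. No mixing is assumed, and the noise need not be regularly varying. For scalar regularly varying noise the exact condition for the unconditional theorem is Breiman's tail relation. When that relation fails, some coefficient sequence with the given marginal law admits no nondegenerate limit under any normalization. For such noise we also give a criterion for the functional convergence of an individual transform.

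**1. Introduction.** Gaussian quasi maximum likelihood estimation (QMLE) in a GARCH model leads to a score of the form

$$S_n=\sum_{t=1}^nG_tY_t. \tag{1.1}$$

Here $Y_t=Z_t^2-1$ is a function of the i.i.d. innovation $Z_t$, and $G_t$, the logarithmic derivative of the squared volatility, is determined by the past. If $EZ_1^4=\infty$, the martingale central limit theorem does not apply. Hall and Yao [13] found that the estimator then has a stable limit when $Z_1^2$ is regularly varying with index in $(1,2)$.

Mikosch and Straumann [20] derived this from a general result on sums of the form (1.1), their Theorem 3.2. They assume that the scalar noise is regularly varying with index $\alpha\in(0,2)$, centered if $\alpha>1$ and symmetric if $\alpha=1$. They further require $E|G_1|^{\alpha+\epsilon}<\infty$, a mixing condition on $(G_tY_t)$ and a positive extremal index. The conclusion is that $a_n^{-1}S_n$ has an $\alpha$-stable limit, where $nP(|Y_1|>a_n)\to1$.

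The mixing condition later turned out to be dispensable. Jakubowski [17] combined the principle of conditioning [16] with the ergodic theorem, which also identifies the limit; see also Surgailis [24]. Arvanitis and Louka [2, 3] developed this approach under weaker integrability conditions on the coefficients. For general dependent summands, Durrett and Resnick [10] gave sufficient conditions in terms of conditional laws, and Tyran-Kamińska [25] characterized functional convergence through the point process of jumps and a condition on small jumps. Markov chains are treated in [11]. As far as we know, the existing results for (1.1) are sufficient conditions, and they assume that the noise lies in a domain of attraction.

In the finite variance case, ergodicity and a condition on the marginal laws yield the limit theorem. Our aim is to find the exact condition of this kind in the stable case. Under the same centering convention and a nondegeneracy assumption, we obtain three results.

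*First*, suppose that the product $G_1Y_1$ is regularly varying, as it must be if i.i.d. coefficients are to be covered. We determine the marginal laws for which every transform (1.1) converges, and those for which every transform converges conditionally on almost every past (Theorem 3.1). The two classes are different. The noise may be vector-valued and may lie outside every domain of attraction.

*Second*, for scalar regularly varying noise, every transform has a nondegenerate limit if and only if

$$E|G_1|^\alpha<\infty\quad\text{and}\quad P(|G_1Y_1|>x)\sim E|G_1|^\alpha\,P(|Y_1|>x),\qquad x\to\infty. \tag{1.2}$$

This holds even if each transform is allowed its own norming and centering constants (Theorem 3.2). Thus the conclusion of Breiman's lemma [8] is the exact condition. The counterexamples are functions of the past noise, as in [20].

*Third*, for the same noise and an individual predictable sequence whose terms are negligible relative to the norming constants, functional convergence is equivalent to a weak law of large numbers for the coefficients (Theorem 3.3). Neither moments nor stationarity are needed here. We do not characterize the convergence of an individual transform at a single time point.

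The sufficiency proofs follow the conditioning method of [10, 16, 17], and most of the work lies in the converses. Section 2 contains the tools, Section 3 the results and their proofs, and Section 4 returns to the QMLE.

**2. Preliminaries.** Throughout, $\alpha\in(0,2)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\tilde x=x/|x|$ and $\mu(f)=\int f\,d\mu$. The constant $C$ may change from line to line. The symbol $\Rightarrow$ denotes convergence in distribution, for processes in $D([0,1],\mathbb R^d)$ with the $J_1$ topology.

*Stable Lévy processes.* A finite measure $\sigma$ on $\mathbb S^{d-1}$ defines a Lévy measure $\mu_\sigma$ by

$$\mu_\sigma(f)=\sigma(\hat f),\qquad \hat f(\theta)=\int_0^\infty f(r\theta)\,\alpha r^{-\alpha-1}\,dr.$$

Put

$$(\chi(x),\omega(r))=\begin{cases}(0,\ r\wedge1),&\alpha<1,\\ (xI(|x|\le1),\ r^2\wedge1),&\alpha=1,\\ (x,\ r^2\wedge r),&\alpha>1.\end{cases}$$

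We denote by $L_\sigma$ the $\alpha$-stable Lévy process with

$$Ee^{i(u,L_\sigma(1))}=\exp\int\big(e^{i(u,x)}-1-i(u,\chi(x))\big)\,\mu_\sigma(dx).$$

*Regular variation.* A vector $X$ is regularly varying with index $\alpha$ and spectral measure $\sigma$ if $P(X/x\in\cdot)/P(|X|>x)\to\mu_\sigma$ vaguely on $\overline{\mathbb R}^d\setminus\{0\}$.

Let $\mathcal C$ be the class of continuous functions $f$ on $\mathbb R^d$ with $|f(x)|\le C\omega(|x|)$. For $\epsilon\in(0,1)$ define the nondecreasing function

$$\omega_\epsilon(r)=\omega(r\wedge\epsilon)+\omega(r)I(r>1/\epsilon).$$

Multiplying $f\in\mathcal C$ by a cutoff function, we obtain a continuous $f^\epsilon$ with compact support in $\mathbb R^d\setminus\{0\}$ such that

$$|f(x)-f^\epsilon(x)|\le C\omega_\epsilon(|x|), \tag{2.1}$$

where $C$ does not depend on $\epsilon$. For regularly varying $X$ and $f\in\mathcal C$, Karamata's theorem [6] gives, as $x\to\infty$,

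$$\frac{Ef(X/x)}{P(|X|>x)}\to\mu_\sigma(f),\qquad \frac{E\omega_\epsilon(|X|/x)}{P(|X|>x)}\to k(\epsilon):=\int_0^\infty\omega_\epsilon(r)\alpha r^{-\alpha-1}dr. \tag{2.2}$$

Note that $k(\epsilon)\to0$ as $\epsilon\downarrow0$.

*Stable limits for adapted arrays.* The following lemma is a multivariate form of a theorem of Durrett and Resnick [10].

LEMMA 2.1. *Let $(\xi_{nt})_{t\le n}$ be adapted to $(\mathcal F_t)$ and put $\nu_n^s=\sum_{t\le ns}P(\xi_{nt}\in\cdot\mid\mathcal F_{t-1})$. Suppose that $\nu_n^s(f)$ is finite and tends to $s\mu_\sigma(f)$ in probability for all $s\in[0,1]$ and $f\in\mathcal C$. Then*

$$\sum_{t\le n\cdot}\big(\xi_{nt}-E[\chi(\xi_{nt})\mid\mathcal F_{t-1}]\big)\Rightarrow L_\sigma.$$

PROOF. By approximation from above and below, the hypothesis extends to $\mu_\sigma$-a.e. continuous $f$ with $|f|\le C\omega(|\cdot|)$. By monotonicity, the convergence is uniform in $s$.

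Fix $\epsilon\in(0,1)$. The restriction of $\nu_n^s$ to $\{|x|>\epsilon\}$ converges weakly, in probability, to that of $s\mu_\sigma$. By [15], Theorem VIII.2.29, this implies that $\sum_{t\le n\cdot}\xi_{nt}I(|\xi_{nt}|>\epsilon)$ converges to the compound Poisson process whose Lévy measure is $\mu_\sigma$ restricted to $\{|x|>\epsilon\}$. The corresponding centering $\nu_n^s(\chi I(|\cdot|>\epsilon))$ converges uniformly to $s\mu_\sigma(\chi I(|\cdot|>\epsilon))$. The centered limit tends to $L_\sigma$ as $\epsilon\downarrow0$.

Let $V_n=\nu_n^1(\omega(|\cdot|)I(|\cdot|\le\epsilon))$. For $\alpha\ge1$, the remaining terms form a martingale with predictable quadratic variation at most $V_n$. For $\alpha<1$, they are dominated by an increasing process with compensator at most $V_n$. The limit of $V_n$ is at most $k(\epsilon)$. Lenglart's inequality ([15], I.3.30) and [5], Theorem 3.2, finish the proof. □

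*Two inequalities.* For independent symmetric random vectors, Lévy's inequality ([18], Proposition 2.3) states that

$$P\Big(\max_{t\le n}|\xi_t|>x\Big)\le2P(|\xi_1+\dots+\xi_n|>x). \tag{2.3}$$

For real $\xi$ let $Q(\xi;\lambda)=\sup_yP(y\le\xi\le y+\lambda)$. For i.i.d. variables, the Kolmogorov–Rogozin inequality ([21], Chapter 2) states that, with an absolute constant,

$$Q(\xi_1+\dots+\xi_\ell;\lambda)\le C\big(\ell(1-Q(\xi_1;\lambda))\big)^{-1/2}. \tag{2.4}$$

**3. Stable limits for martingale transforms.** Fix a law $F$ on $\mathbb R^m$ and a law $H$ on the $d\times m$ matrices. We call (1.1) an *$(F,H)$-transform* if, for some filtration $(\mathcal F_t)_{t\in\mathbb Z}$:

- $Y_t$ has law $F$, is $\mathcal F_t$-measurable and is independent of $\mathcal F_{t-1}$;
- $(G_t)$ is strictly stationary and ergodic with marginal law $H$, and $G_t$ is $\mathcal F_{t-1}$-measurable.

The transform is *causal* if $\mathcal F_t=\sigma(Y_s,s\le t)$ and $G_t=g(Y_{t-1},Y_{t-2},\dots)$ for a measurable function $g$.

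3.1. *Basic assumptions.* Let $G$ and $Y$ be independent with laws $H$ and $F$. Put $X=GY$ and $T(x)=P(|X|>x)$. We work with the following conditions.

B.1. $F$ is not concentrated on an affine hyperplane, and there is no $y\ne0$ with $Gy=0$ a.s.

B.2. $X$ is regularly varying with index $\alpha$ and spectral measure $\sigma$.

B.3. $EY=0$ if $\alpha>1$, and $Y$ is symmetric if $\alpha=1$.

For $m=1$, condition B.1 only excludes constant $Y$ and $G=0$. Condition B.3 makes the centering in Lemma 2.1 vanish. Under B.2, choose a nondecreasing positive sequence $(b_n)$ with $nT(b_n)\to1$, and define for a matrix $A$

$$\rho_x(A)=\frac{P(|AY|>x)}{T(x)},\qquad w(A)=\sup_{x>0}\rho_x(A).$$

The function $\rho_x$ is the $H$-density of the law of $G$ given $|X|>x$. The two decisive conditions are

$$\lim_{M\to\infty}\limsup_{x\to\infty}P\big(\|G\|>M\,\big|\,|X|>x\big)=0 \tag{3.1}$$

and

$$Ew(G)<\infty. \tag{3.2}$$

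By Lemma 3.9 below, $w$ is bounded on bounded sets. Hence (3.1) is equivalent to uniform integrability of $(\rho_x(G))_{x>0}$, and it follows from (3.2).

3.2. *Main results.* We begin with general noise.

THEOREM 3.1. *Assume* B.1–B.3.

(I) *The following are equivalent.*

&emsp;(a) *Condition* (3.1) *holds.*

&emsp;(b) *Every $(F,H)$-transform satisfies $b_n^{-1}S_{[n\cdot]}\Rightarrow L_\sigma$.*

&emsp;(c) *For every causal $(F,H)$-transform there are vectors $d_n$ such that $b_n^{-1}(S_n-d_n)$ converges in distribution.*

(II) *The following are equivalent.*

&emsp;(a) *Condition* (3.2) *holds.*

&emsp;(b) *For every $(F,H)$-transform, the conditional law of $b_n^{-1}S_{[n\cdot]}$ given $\mathcal F_0$ converges weakly to the law of $L_\sigma$, almost surely.*

&emsp;(c) *For every causal $(F,H)$-transform, the sequence of conditional laws of $b_n^{-1}S_n$ given $\mathcal F_0$ is tight with positive probability.*

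The remaining results concern the noise considered in [20]. In place of B.2 we assume:

B.4. $m=1$ and $Y$ is regularly varying with index $\alpha$.

Write $\bar F(x)=P(|Y|>x)$ and $p_\pm=\lim_{x\to\infty} P(\pm Y>x)/\bar F(x)$. Choose a nondecreasing positive sequence $(a_n)$ with $n\bar F(a_n)\to1$. If $E|G|^\alpha<\infty$, put

$$\sigma_H=E\big[|G|^\alpha(p_+\delta_{\tilde G}+p_-\delta_{-\tilde G})\big].$$

THEOREM 3.2. *Assume* B.3, B.4 *and $P(G\neq0)>0$. The following are equivalent.*

(a) *Breiman's relation* (1.2) *holds.*

(b) *Every $(F,H)$-transform satisfies*

$$a_n^{-1}S_{[n\cdot]}\Rightarrow L_{\sigma_H},\qquad\text{where }E|G|^\alpha<\infty. \tag{3.3}$$

(c) *For every causal $(F,H)$-transform there are constants $c_n>0$ and vectors $d_n$ such that $c_n^{-1}(S_n-d_n)$ converges in distribution to a nonconstant limit.*

THEOREM 3.3. *Assume* B.3 *and* B.4. *Let $(G_t)$ be any predictable sequence in $\mathbb R^d$, stationary or not. Let $c_n>0$ and let $\sigma$ be a finite measure on $\mathbb S^{d-1}$. Put*

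$$\Lambda_n^s=\sum_{t\le ns,\ G_t\ne0}\bar F(c_n/|G_t|)\,(p_+\delta_{\tilde G_t}+p_-\delta_{-\tilde G_t}).$$

*The following are equivalent.*

(a) $c_n^{-1}\max_{t\le n}|G_t|\to0$ *in probability and* $c_n^{-1}S_{[n\cdot]}\Rightarrow L_\sigma$.

(b) $\Lambda_n^s(\varphi)\to s\sigma(\varphi)$ *in probability for all $s\in[0,1]$ and all continuous $\varphi$.*

The measure $\Lambda_n^s$ is a discrete counterpart of the inner clock of Rosiński and Woyczyński [22]. For the limit relation (3.3), the negligibility of the coefficients comes for free.

COROLLARY 3.4. *Assume* B.3 *and* B.4, *and fix an $(F,H)$-transform. If $E|G|^\alpha=\infty$, then $a_n^{-1}\max_{t\le n}|S_t|\to\infty$ in probability. If $E|G|^\alpha<\infty$, then* (3.3) *holds if and only if*

$$\sum_{t=1}^n\bar F(a_n/|G_t|)\to E|G|^\alpha\quad\text{in probability}.$$

REMARK 3.5. In the setting of [20], ergodicity is automatic, since the remote past of the noise is trivial. Under B.4 and $E|G|^{\alpha+\epsilon}<\infty$, Breiman's lemma gives (1.2), and Potter's bounds give $w(A)\le C(1+|A|^{\alpha+\epsilon})$. So Theorem 3.2 of [20] is a special case of our results, and it holds in functional and conditional form.

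If $\bar F(x)\sim Cx^{-\alpha}$, then $\bar F(x/r)/\bar F(x)\le C(1+r^\alpha)$, and $E|G|^\alpha<\infty$ implies both (1.2) and (3.2). By Corollary 3.4, this moment condition is then necessary and sufficient for functional convergence of each individual transform with norming $a_n$. Further sufficient conditions for (1.2) are given by Denisov and Zwart [9].

REMARK 3.6. Coefficients that are i.i.d. and independent of the noise define an $(F,H)$-transform. By Rvačeva's theorem [23], B.2 is therefore necessary if all transforms are to have nondegenerate $\alpha$-stable limits.

For $\alpha=1$, the implications (a) ⇒ (b) of Theorem 3.1 use symmetry only to remove the centering in Lemma 2.1. Without symmetry they hold for the sums centered as in that lemma.

EXAMPLE 3.7. Take the St. Petersburg noise $P(Y=2^{k/\alpha})=P(Y=-2^{k/\alpha})=2^{-k-1}$, $k\ge1$, which lies in no domain of attraction. Let $G>0$, and let $G^\alpha$ have density $2r^{-2}$ on $[1,2]$. Then $|X|^\alpha$ has density $2r^{-2}$ on $[2,\infty)$. Thus B.2 holds, and (3.2) holds because $G$ is bounded. Every $(F,H)$-transform has a stable limit, although the sums of the noise have none. Regularly varying products with such factors were studied by Jacobsen et al. [14].

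EXAMPLE 3.8. Let $Y$ be symmetric with $\bar F(x)\sim x^{-\alpha}(\log x)^{-2}$. Let $|G|$ have a density asymptotic to $Cr^{-\alpha-1}(\log r)^{-\lambda}$ with $\lambda>1$, so that $E|G|^\alpha<\infty$. For large $M$ and $y=\log x\to\infty$,

$$\frac{P(|X|>x,|G|>M)}{\bar F(x)}\asymp y^2\int_{\log M}^y\frac{s^{-\lambda}\,ds}{(1+y-s)^2}+y^{2-\lambda}\asymp(\log M)^{1-\lambda}+y^{2-\lambda}.$$

Hence (1.2) holds exactly when $\lambda>2$. In that case $w(A)\asymp|A|^\alpha(\log|A|)^2$ for large $|A|$, so (3.2) holds exactly when $\lambda>3$.

For $\lambda\le2$, some causal transform has no nondegenerate limit. For $2<\lambda\le3$, all transforms converge, but some fail to do so conditionally on the past. For $\lambda>3$, all converge conditionally.

3.3. *Proofs of sufficiency.* For $f\in\mathcal C$ put $f_n(A)=nEf(AY/b_n)$. Without regular variation of the noise, these functions need not converge. The next lemma provides compactness instead.

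LEMMA 3.9. *Assume* B.1 *and* B.2. *Then $P(|Y|>x)\le CT(x)$ for all $x>0$. On bounded sets of matrices, $w$ is bounded and $(f_n)$ is uniformly bounded and equicontinuous.*

PROOF. The function $\theta\mapsto E(1\wedge|G\theta|)$ is continuous and positive on the unit sphere. If $2c$ is its minimum, then $P(|G\theta|>c)\ge c$ for all $\theta$. Conditioning on $Y$ gives $T(cx)\ge cP(|Y|>x)$. By regular variation, $\sup_{x>0}T(rx)/T(x)<\infty$ for every $r>0$. The assertions on $Y$ and $w$ follow.

Since $\omega_\epsilon$ is nondecreasing, integration of the inequality $P(|AY|>x)\le w(A)T(x)$ gives

$$nE\omega_\epsilon(|AY|/b_n)\le w(A)\,nE\omega_\epsilon(|X|/b_n). \tag{3.4}$$

By (2.2) and monotonicity in $\epsilon$, we have $\sup_nnE\omega_\epsilon(|X|/b_n)\to0$ as $\epsilon\downarrow0$. In view of (2.1), we may therefore assume that $f$ has compact support in $\{|x|>\epsilon\}$. Then

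$$|f_n(A)|\le C\rho_{\epsilon b_n}(A)\le Cw(A). \tag{3.5}$$

Let $\operatorname{osc}_f$ be the modulus of continuity of $f$. For $\|A\|,\|A'\|\le M$ and $K>0$,

$$|f_n(A)-f_n(A')|\le\operatorname{osc}_f(K\|A-A'\|)\,nP(|Y|>\epsilon b_n/M)+CnP(|Y|>Kb_n).$$

The factor $nP(|Y|>\epsilon b_n/M)$ is bounded. The last term is at most $CnT(Kb_n)$, which tends to zero uniformly in $n$ as $K\to\infty$. □

PROOF OF THEOREM 3.1, (a) ⇒ (b) ⇒ (c). In both parts, (b) clearly implies (c). We apply Lemma 2.1 to $\xi_{nt}=G_tY_t/b_n$, for which

$$\nu_n^s(f)=n^{-1}\sum_{t\le ns}f_n(G_t).$$

By (2.2), $Ef_n(G)\to\mu_\sigma(f)$.

First let $f$ have compact support in $\{|x|>\epsilon\}$. Let $\zeta$ be continuous with $I(\|A\|\le M)\le\zeta(A)\le I(\|A\|\le M+1)$. By (3.5),

$$\begin{aligned}|\nu_n^s(f)-sEf_n(G)|\le{}&\Big|n^{-1}\sum_{t\le ns}(f_n\zeta)(G_t)-sE(f_n\zeta)(G)\Big|\\&+Cn^{-1}\sum_{t\le n}\rho_{\epsilon b_n}(G_t)I(\|G_t\|>M)+CE\big[\rho_{\epsilon b_n}(G)I(\|G\|>M)\big].\end{aligned}\tag{3.6}$$

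By ergodicity, the empirical laws of $(G_t)$ converge weakly to $H$ almost surely. By Lemma 3.9, the family $(f_n\zeta)$ is relatively compact in the supremum norm. Hence the first term on the right tends to zero on that event.

(I) Each of the other two terms has expectation $CP(\|G\|>M\mid|X|>\epsilon b_n)$. By (3.1), $\nu_n^s(f)\to s\mu_\sigma(f)$ in probability. This extends to all $f\in\mathcal C$, because $E\nu_n^1(\omega_\epsilon(|\cdot|))\to k(\epsilon)$. Lemma 2.1 gives (b).

(II) We use domination as in Maker's ergodic theorem [19]. Consider the event on which the empirical laws converge and, for all integers $M\ge0$,

$$n^{-1}\sum_{t\le n}w(G_t)I(\|G_t\|>M)\to E[w(G)I(\|G\|>M)].$$

By (3.2) it has probability one. On this event, (3.4) gives $\limsup_n\nu_n^1(\omega_\epsilon(|\cdot|))\le k(\epsilon)Ew(G)$. Together with (3.6), this shows that $\nu_n^s(f)\to s\mu_\sigma(f)$ for all $s$ and all $f\in\mathcal C$.

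Under almost every conditional law of $(G_t,Y_t)_{t\ge1}$ given $\mathcal F_0$, the event still has probability one. Moreover, $Y_t$ still has law $F$ and is independent of $(G_1,\dots,G_t,Y_1,\dots,Y_{t-1})$. Lemma 2.1 applies under each such law. □

From now on we write $A^M=AI(\|A\|\le M)$ for any matrix, random or not. Under B.4, put $\beta_M=E|G^M|^\alpha$ and $\beta_\infty=E|G|^\alpha$, and define $\sigma_M$ as $\sigma_H$ with $G^M$ in place of $G$. Breiman's lemma for bounded factors gives (see [20], Remark 3.4)

$$P(G^MY/x\in\cdot)/\bar F(x)\to\mu_{\sigma_M},\qquad P(|X|>x,|G|\le M)/\bar F(x)\to\beta_M. \tag{3.7}$$

PROOF OF THEOREM 3.2, (a) ⇒ (b) ⇒ (c). By (1.2) and (3.7),

$$P(|X|>x,|G|>M)/\bar F(x)\to\beta_\infty-\beta_M.$$

Letting $M\to\infty$ proves (3.1), and it proves B.2 with $\sigma=\sigma_H/\beta_\infty$. Since $b_n\sim\beta_\infty^{1/\alpha}a_n$, Theorem 3.1 gives (b), which implies (c). □

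3.4. *Construction of coefficient sequences.* In this subsection $F$ is any law that is not a point mass, and $(\mathcal F_t)$ is the natural filtration of the noise. The idea is to move the large values of the coefficients to times that are fixed long in advance, without changing the marginal law. We use Rokhlin towers, a standard source of counterexamples to limit theorems; see, for example, [1, 12].

Equip $\mathbb Y=(\mathbb R^m)^{\mathbb N}$ with the measure $F^{\otimes\mathbb N}$, also denoted by $P$, and with the shift $\tau$. Put $\eta_t=(Y_{t-1},Y_{t-2},\dots)$, so that $\tau\eta_t=\eta_{t-1}$. The space $\mathbb Y$ has no atoms. Hence every subset of positive measure carries a random vector with any prescribed conditional law. Let $\mathcal G$ be the set of functions on $\mathbb Y$ with law $H$, and put $S_n(g)=\sum_{t\le n}g(\eta_t)Y_t$.

LEMMA 3.10. *Let $g\in\mathcal G$, $M>0$ and $\pi=P(\|G\|>M)$. Let $(\Gamma_t)$ be a strictly stationary sequence with values in $\{0\}\cup\{\|A\|>M\}$, whose marginal law is at most $H$ on $\{\|A\|>M\}$. Let $n\ge1$ and $\epsilon\in(0,1]$, and let $a\ge0$ be a bounded measurable function on $\mathbb Y$. Then there are $g'\in\mathcal G$ and a function $\gamma$ with the law of $\Gamma_1$ such that:*

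(i) *the block $(\gamma(\eta_t))_{1\le t\le n}$ is $\mathcal F_0$-measurable, and its law is within $\epsilon$ of that of $(\Gamma_t)_{1\le t\le n}$ in total variation;*

(ii) $E[aI(\gamma\ne0)]\le\pi Ea+\epsilon$;

(iii) *$g'=\gamma$ on $\{\gamma\ne0\}$ and $g'=g$ on $\{\gamma=0,\|g\|\le M\}$. In particular, $P(g'\ne g)\le2\pi$.*

PROOF. Choose an integer $N>2n/\epsilon$ and a set $U$ with $0<P(U)<\epsilon/(2N)$. Let $r(\eta)=\min\{j\ge0:\tau^j\eta\in U\}$, which is finite a.s., and let $B=\{r\in\{N,2N,\dots\}\}$.

On $B$ we have $r\circ\tau^j=r-j$ for $j<N$. So the sets $\tau^{-j}B$, $0\le j<N$, are disjoint. Since $\{r=j+1\}\subset\tau^{-1}\{r=j\}$, the probabilities $P(r=j)$ are nonincreasing. Therefore

$$NP(B)\ge P(r\ge N)\ge1-\epsilon/2.$$

Choose $(\gamma_0,\dots,\gamma_{N-1})$ on $B$ whose law under $P(\cdot\mid B)$ is that of $(\Gamma_1,\dots,\Gamma_N)$. Put $\gamma=\gamma_j\circ\tau^j$ on $\tau^{-j}B$. On the rest of the space, let $\gamma$ have the law of $\Gamma_1$ conditionally. Then $\gamma$ has the law of $\Gamma_1$.

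For $0\le j\le N-n$, on the event $\{\eta_{1-j}\in B\}$ we have $\gamma(\eta_t)=\gamma_{j+t-1}(\eta_{1-j})$ for $1\le t\le n$. Given this event, the block has exactly the required law, by stationarity. These events are disjoint, and their total probability is $(N-n+1)P(B)\ge1-\epsilon$.

Now replace $\gamma$ by $\gamma\circ\tau^j$ with $j\ge n$. This preserves the law of the block and makes it $\mathcal F_0$-measurable. Since $\tau$ is mixing, (ii) holds for large $j$.

The prescriptions in (iii) produce a measure that is at most $H$. The missing mass equals $P(\gamma=0,\|g\|>M)$, and we define $g'$ on this set so as to supply the missing part of $H$. □

We will apply the lemma repeatedly. Suppose that $g_k\in\mathcal G$ and integers $1=n_0<n_1<\cdots$ satisfy

$$P(g_k\ne g_{k-1})\le2^{-k}/n_{k-1},\qquad k\ge1. \tag{3.8}$$

By the Borel–Cantelli lemma, $g_k$ is eventually constant almost surely. Its limit $g_\infty$ belongs to $\mathcal G$, and

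$$P\big(g_\infty(\eta_t)\ne g_k(\eta_t)\text{ for some }1\le t\le n_k\big)\le n_k\sum_{j>k}2^{-j}/n_{j-1}\le2^{-k}. \tag{3.9}$$

Let $\phi$ be the characteristic function of $Y$. The next lemma is a variant of the principle of conditioning [16] in which some coefficients are known at time zero.

LEMMA 3.11. *Let $G_t=G_t'+G_t''$ for $1\le t\le n$, where $G_t'$ is $\mathcal F_0$-measurable, $G_t''$ is $\mathcal F_{t-1}$-measurable, and at each sample point at least one of the two vanishes. Fix $u\in\mathbb R^d$ and put $\Pi_j=\prod_{t\le j}\phi(G_t''^\top u)$. For complex $z$ with $0<|z|\le1$,*

$$\Big|Ee^{i(u,S_n)}-zE\prod_{t\le n}\phi(G_t'^\top u)\Big|\le14|z|^{-2}E|\Pi_n-z|.$$

PROOF. Put $\Delta=E|\Pi_n-z|$. Replace $G_t''$ by the predictable matrix $G_t''I(|\Pi_t|\ge|z|/2)$, and mark the resulting quantities by an asterisk. Then $|\Pi_j^*|\ge|z|/2$. Nothing changes outside the event $\{|\Pi_n|<|z|/2\}$, whose probability is at most $2\Delta/|z|$.

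The sequence

$$e^{i(u,S_j^*)}(\Pi_j^*)^{-1}\prod_{j<t\le n}\phi(G_t'^\top u),\qquad0\le j\le n,$$

is a bounded martingale. Thus $E\prod_t\phi(G_t'^\top u)=E[e^{i(u,S_n^*)}/\Pi_n^*]$. The difference to be estimated is therefore at most

$$\frac{4\Delta}{|z|}+\frac2{|z|}E|\Pi_n^*-z|\le\frac{4\Delta}{|z|}+\frac2{|z|}\Big(\Delta+\frac{4\Delta}{|z|}\Big)\le\frac{14\Delta}{|z|^2}.\qquad\square$$

We now construct a transform that alternates between two regimes. At some sample sizes the large coefficients are almost never seen. At others they occur, at four times their average rate, in about a quarter of all samples.

PROPOSITION 3.12. *Let $\delta>0$ and let $\mathcal M\subset(0,\infty)$ be unbounded. Suppose that for each $M\in\mathcal M$ there are constants $c_n=c_n(M)>0$ and a subsequence of the integers along which*

$$n(\phi(v/c_n)-1)\to\psi_M(v)\ \text{ locally uniformly},\qquad nP(|X|>c_n,\|G\|>M)\ge\delta. \tag{3.10}$$

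*Put $z_M(u)=\exp E\psi_M((G^M)^\top u)$. Suppose that*

$$K(R):=\sup_{M\in\mathcal M}E\sup_{|u|\le R}|\psi_M((G^M)^\top u)|<\infty,\qquad R>0,$$

*and that $|z_M|\to e^{-\Psi}$ locally uniformly as $M\to\infty$ in $\mathcal M$.*

*Then there are $g_\infty\in\mathcal G$, $n_k\uparrow\infty$, $M_k\in\mathcal M$ and functions $h_k:\mathbb R^d\to[1/2,1]$ such that, with $s_k=c_{n_k}(M_k)$,*

$$\big|Ee^{i(u,S_{n_k}(g_\infty))/s_k}\big|-e^{-\Psi(u)}h_k(u)\to0\quad\text{locally uniformly}. \tag{3.11}$$

*Moreover, $h_k\to1$ uniformly along even $k$, and there is no subsequence of odd $k$ along which $h_k\to1$ pointwise.*

PROOF. Start with any $g_0\in\mathcal G$ and $n_0=1$. Given $g=g_{k-1}$ and $n_{k-1}$, put $K=K(k)$. Choose $M=M_k\ge k$ in $\mathcal M$ so large that $\pi=P(\|G\|>M)$ satisfies

$$\pi\le2^{-k-2}/n_{k-1},\qquad28\pi Ke^{2K}<1/k.$$

By (3.10), $\pi>0$. Let $\kappa=\pi$ for even $k$, and $\kappa=1/4$ for odd $k$.

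Let $(\Gamma_t')$ be i.i.d. and independent of the noise, with law $H/\kappa$ on $\{\|A\|>M\}$ and the remaining mass at zero. Put $\Gamma_t=J\Gamma_t'$, where $J$ is an independent Bernoulli variable with mean $\kappa$. The law of $\Gamma_1$ equals $H$ on $\{\|A\|>M\}$.

For $n$ in the subsequence belonging to $M$, apply Lemma 3.10 with $\epsilon=1/n$ and $a=\bar\psi(g^M)$, where $\bar\psi(A)=\sup_{|u|\le k}|\psi_M(A^\top u)|$. Since $\gamma$ exhausts the mass of $H$ on $\{\|A\|>M\}$, we have $g'=\gamma+(g')^M$ a.s., and at most one of the two terms is nonzero.

The functions $(g')^M$ and $g^M$ have the same law and agree on $D=\{\gamma=0,\|g\|\le M\}$. So they also have the same law on $D^c$, and

$$E[\bar\psi((g')^M)I_{D^c}]=E[\bar\psi(g^M)I_{D^c}]=E[aI(\gamma\ne0)]\le\pi K+1/n.$$

Put $\Pi_n(g)=\prod_{t\le n}\phi(g^M(\eta_t)^\top u/c_n)$. All factors have modulus at most one. By telescoping and (3.10), uniformly in $|u|\le k$,

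$$E|\Pi_n(g')-\Pi_n(g)|\le2\pi K+o(1).$$

Also by (3.10),

$$\Pi_n(g)=\exp\Big(n^{-1}\sum_{t\le n}\psi_M(g^M(\eta_t)^\top u)\Big)+o(1).$$

By the ergodic theorem and equicontinuity in $u$, this tends to $z_M(u)$ a.s., uniformly in $|u|\le k$. In this range $e^{-K}\le|z_M(u)|\le1$.

Let $r_n$ be the characteristic function of $R_n=c_n^{-1}\sum_{t\le n}\Gamma_t'Y_t$. By Lemma 3.10(i),

$$\Big|E\prod_{t\le n}\phi(\gamma(\eta_t)^\top u/c_n)-(1-\kappa+\kappa r_n(u))\Big|\le2/n.$$

Lemma 3.11 now gives

$$\sup_{|u|\le k}\big|Ee^{i(u,S_n(g'))/c_n}-z_M(u)(1-\kappa+\kappa r_n(u))\big|\le28\pi Ke^{2K}+o(1).$$

Choose $n=n_k>n_{k-1}$ for which the left-hand side is below $1/k$. Set $g_k=g'$ and $h_k=|1-\kappa+\kappa r_n|$. Then (3.8) holds, and (3.9) gives (3.11). Since $1-2\kappa\le h_k\le1$, only the assertion on odd $k$ remains.

Suppose that $h_k\to1$ pointwise along a subsequence of odd $k$. Since $h_k^2\le(10+6\operatorname{Re}r_{n_k})/16$, it follows that $R_{n_k}\to0$ in probability along that subsequence. The i.i.d. summands $\xi_t$ of $R_{n_k}$ satisfy

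$$P(\xi_t=0)\ge1-4\pi\ge1/2,\qquad P(|\xi_t|>1)\ge4\delta/n_k.$$

For independent copies $\xi_t'$, this gives $P(|\xi_t-\xi_t'|>1)\ge2\delta/n_k$. By (2.3),

$$4P(|R_{n_k}|>1/2)\ge P\Big(\max_{t\le n_k}|\xi_t-\xi_t'|>1\Big)\ge1-e^{-2\delta},$$

a contradiction. □

3.5. *Proofs of necessity.*

PROOF OF THEOREM 3.1(I), (c) ⇒ (a). Suppose that (3.1) fails. Since $T(b_{n+1})\sim T(b_n)\sim1/n$, there is $\delta>0$ such that

$$\limsup_nnP(|X|>b_n,\|G\|>M)>\delta\qquad\text{for every }M.$$

A diagonal choice gives one subsequence along which, for each $M$, the inequality in (3.10) eventually holds with $c_n=b_n$.

Let $e_u(x)=e^{i(u,x)}-1-i(u,\chi(x))$ if $\alpha\ne1$, and $e_u(x)=\cos(u,x)-1$ if $\alpha=1$. Then $e_u\in\mathcal C$ and $\sup_{|u|\le R}|e_u(x)|\le C_R\,\omega(|x|)$. By B.3,

$$n(\phi(A^\top u/b_n)-1)=nEe_u(AY/b_n).$$

By Lemma 3.9 and the Arzelà–Ascoli theorem, $n(\phi(v/b_n)-1)$ converges locally uniformly to some $\psi(v)$ along a further subsequence. Fatou's lemma gives

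$$E\sup_{|u|\le R}|\psi(G^\top u)|\le C_R\lim_nnE\omega(|X|/b_n)<\infty.$$

Hence Proposition 3.12 applies with $\psi_M=\psi$ and $\Psi(u)=-E\operatorname{Re}\psi(G^\top u)$.

If $b_n^{-1}(S_n(g_\infty)-d_n)$ converged in distribution, then $h_k(u)$ would converge for every $u$, by (3.11). The even indices force the limit to be 1, and the odd indices exclude this. □

PROOF OF THEOREM 3.2, (c) ⇒ (a). Suppose that (1.2) fails, and put $\beta^*=\limsup_{x\to\infty}T(x)/\bar F(x)$. By (3.7), the corresponding lower limit is at least $\beta_\infty$. So either $\beta^*=\infty$ or $\beta_\infty<\beta^*<\infty$.

For $M$ with $\beta_M>0$ take $c_n(M)=\beta_M^{1/\alpha}a_n$. Then $n\bar F(c_n(M))\to1/\beta_M$. By (3.7) and monotonicity of tails,

$$\limsup_nnP(|X|>c_n(M),|G|>M)=(\beta^*-\beta_M)/\beta_M.$$

The right-hand side is bounded away from zero in $M$.

The classical stable limit theorem gives $n(\phi(v/a_n)-1)\to\psi_0(v)$ locally uniformly, where

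$$\psi_0(v)=-C_\alpha|v|^\alpha\big(1-i(p_+-p_-)\operatorname{sign}(v)\tan(\pi\alpha/2)\big). \tag{3.12}$$

Here $C_\alpha=\int_0^\infty(1-\cos r)\alpha r^{-\alpha-1}dr$, and the imaginary part is absent if $\alpha=1$. Thus (3.10) holds with $\psi_M=\psi_0/\beta_M$, and $K(R)\le CR^\alpha$. Furthermore,

$$-\log|z_M(u)|=C_\alpha\int|(u,\theta)|^\alpha\,\sigma_M(d\theta)/\beta_M.$$

Choose $\mathcal M$ so that the probability measures $\sigma_M/\beta_M$ converge weakly. Proposition 3.12 applies, and $\Psi$ is nonnegative, homogeneous of degree $\alpha$ and not identically zero.

Suppose that $(S_n(g_\infty)-d_n)/c_n'$ has a nonconstant limit. Let $\Phi\not\equiv1$ be the modulus of its characteristic function, and put $\lambda_k=s_k/c_{n_k}'$. If $\lambda_k\to\infty$ along a subsequence, the first term of (3.11) tends to 1 along it, which is impossible where $\Psi>0$. So $(\lambda_k)$ is bounded, and (3.11) yields

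$$e^{-\lambda_k^\alpha\Psi(u)}h_k(\lambda_ku)\to\Phi(u)\quad\text{locally uniformly}.$$

Take a subsequence of even $k$ with $\lambda_k\to\lambda$. Then $\Phi=e^{-\lambda^\alpha\Psi}$, so $\lambda>0$. Take a subsequence of odd $k$ with $\lambda_k\to\lambda'$. Along it,

$$h_k(\lambda_ku)\to\exp\big((\lambda'^\alpha-\lambda^\alpha)\Psi(u)\big)\quad\text{locally uniformly}.$$

The limit lies in $[1/2,1]$ and $\Psi$ is unbounded. Therefore $\lambda'=\lambda$, and $h_k\to1$ along this subsequence. This contradicts Proposition 3.12. □

The converse in part (II) is in the spirit of Blackwell and Dubins [7], who showed that domination is the exact distributional condition for almost sure convergence of conditional expectations. Here we arrange the large coefficients in runs of equal values.

PROOF OF THEOREM 3.1(II), (c) ⇒ (a). We first show that there is $c_1>0$ with

$$1-Q((a,Y);c_1x)\ge c_1P(|(a,Y)|>x),\qquad a\in\mathbb R^m,\ x>0. \tag{3.13}$$

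By scaling we may take $|a|=1$. Choose $x_0>0$ with $P(|Y|\le x_0/2)\ge1/2$. An interval of length $x/2$ either lies in $[-x,x]$ or misses $[-x/2,x/2]$. Hence, for $x\ge x_0$,

$$1-Q((a,Y);x/2)\ge P(|(a,Y)|>x)/2.$$

Let $Y'$ be an independent copy of $Y$. By B.1 and compactness, as in Lemma 3.9, there is $c_0>0$ with $P(|(a,Y-Y')|>c_0)\ge2c_0$ for all unit vectors $a$. Thus $Q((a,Y);c_0)^2\le1-2c_0\le(1-c_0)^2$. This covers $x<x_0$, and (3.13) holds with $c_1=\min(1/2,c_0,c_0/x_0)$.

Suppose now that $Ew(G)=\infty$, and put $v(A)=\sup_nnP(|AY|>b_n)$. Monotonicity of tails gives $v\le Cw$ and $w\le C(1+v)$. So $v$ is bounded on bounded sets and $Ev(G)=\infty$. If $v(A)>0$, let $n(A)$ be the least $n$ with $nP(|AY|>b_n)\ge v(A)/2$, and put $p(A)=P(|AY|>b_{n(A)})$.

Start with any $g_0\in\mathcal G$ and $n_0=1$. At stage $k$, choose $M$ with $2P(\|G\|>M)\le2^{-k}/n_{k-1}$. For $v(A)\ge12k$ define

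$$\ell(A)=\lceil k/p(A)\rceil,\qquad q(A)=\lfloor n(A)/2\rfloor.$$

Then $\ell(A)\le2k/p(A)$ and $q(A)\ge n(A)/3$. Consequently $q(A)/\ell(A)\ge v(A)/(12k)\ge1$. Since $Ev(G)=\infty$, we can choose $n_k>n_{k-1}$ so large that

$$1\le W:=\int_D\frac q\ell\,dH<\infty,\qquad D=\{A:\|A\|>M,\ v(A)\ge12k,\ n(A)\le n_k\}.$$

Draw a matrix $V$ from the law $W^{-1}(q/\ell)I_D\,dH$. Given $V$, form the periodic sequence whose period consists of $\ell(V)$ copies of $V$ followed by $q(V)-\ell(V)$ zeros, and shift it by a uniform random phase. The resulting sequence $(\Gamma_t)$ is stationary. Away from zero, its marginal law is $W^{-1}I_D\,dH$, which is at most $H$. Since $2q(V)\le n(V)$, its first $n(V)$ terms contain $\ell(V)$ consecutive copies of $V$.

Apply Lemma 3.10 to $g_{k-1}$ with block length $n_k$ and $\epsilon=2^{-k}$, and put $g_k=g'$. Then (3.8) holds. On an event $\Omega_k\in\mathcal F_0$ of probability at least $1-2^{-k}$, there are $\mathcal F_0$-measurable $A\in D$ and $n$ such that

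$$\ell(A)\le n\le n(A),\qquad g_k(\eta_t)=A\quad\text{for }n-\ell(A)<t\le n.$$

Conditionally on $\mathcal F_0$, the last $\ell(A)$ terms of $S_n(g_k)$ are then i.i.d. copies of $AY$, independent of the preceding terms.

Put $x=b_{n(A)}/\sqrt d$. Some row $a$ of $A$ satisfies $P(|(a,Y)|>x)\ge p(A)/d$. By (3.13), (2.4) and $\ell(A)p(A)\ge k$, a sum of $\ell(A)$ independent copies of $(a,Y)$ has concentration at most $Ck^{-1/2}$ on intervals of length $c_1x$. Since $b_n\le b_{n(A)}$, an interval of length $2Rb_n$ is covered by $C(1+R)$ such intervals. Hence, on $\Omega_k$,

$$\min_{n\le n_k}P\big(|S_n(g_k)|\le Rb_n\mid\mathcal F_0\big)\le C(1+R)k^{-1/2},\qquad R>0,$$

with $C$ independent of $k$.

Almost surely, $\Omega_k$ occurs for all large $k$. The conditional probabilities given $\mathcal F_0$ of the events in (3.9) have summable expectations, so they tend to zero a.s. We conclude that, almost surely,

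$$\inf_nP\big(|S_n(g_\infty)|\le Rb_n\mid\mathcal F_0\big)=0\qquad\text{for every }R>0.$$

Thus (c) fails. □

3.6. *Proofs for an individual transform.*

PROOF OF THEOREM 3.3. Let $f\in\mathcal C$, or let $f(x)=\varphi(\tilde x)I(|x|>\epsilon)$ with $\varphi$ continuous. As $x\to\infty$,

$$Ef(\theta Y/x)/\bar F(x)\to p_+\hat f(\theta)+p_-\hat f(-\theta)\quad\text{uniformly in }\theta\in\mathbb S^{d-1}.$$

For the second kind of function this is immediate from B.4. For $f\in\mathcal C$, pointwise convergence is (2.2). It is uniform for compactly supported $f^\epsilon$ by equicontinuity in $\theta$, and the error bound in (2.1) does not depend on $\theta$.

Let $\nu_n^s$ be associated with $\xi_{nt}=G_tY_t/c_n$. If $c_n^{-1}\max_{t\le n}|G_t|\to0$ in probability, we obtain

$$\nu_n^s(f)=\Lambda_n^s(\hat f)+o_P(1)\Lambda_n^s(1). \tag{3.14}$$

(b) ⇒ (a). The monotone functions $s\mapsto\Lambda_n^s(1)$ converge in probability to a continuous function, hence uniformly. So their largest jump, $\bar F(c_n/\max_{t\le n}|G_t|)$, tends to zero. Since $\bar F$ is positive everywhere, $c_n^{-1}\max_{t\le n}|G_t|\to0$ in probability. Now (3.14) and Lemma 2.1 give (a).

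(a) ⇒ (b). We recover $\Lambda_n^s$ by counting small jumps. Fix $s$ and a continuous $\varphi$ with $0\le\varphi\le1$. For $\epsilon\in(0,1)$ put

$$f(x)=\varphi(\tilde x)I(|x|>\epsilon),\qquad N_n(\varphi)=\sum_{t\le ns}f(\xi_{nt}).$$

Then $\hat f=\epsilon^{-\alpha}\varphi$. By the continuous mapping theorem, $N_n(\varphi)$ converges to a compound Poisson variable with mean $\epsilon^{-\alpha}s\sigma(\varphi)$ and variance at most $\epsilon^{-\alpha}\sigma(1)$.

Let $K=\sigma(1)+1$. Stop the martingale with terminal value $N_n(\varphi)-\nu_n^s(f)$ when the number of terms with $|\xi_{nt}|>\epsilon$ first reaches $K\epsilon^{-\alpha}$. The stopped martingale has second moment at most $K\epsilon^{-\alpha}+1$. The probability of stopping has upper limit at most $\sigma(1)\epsilon^\alpha$. Chebyshev's inequality gives, for every $\delta>0$,

$$\limsup_nP\big(|\epsilon^\alpha\nu_n^s(f)-s\sigma(\varphi)|>\delta\big)\le C(1+\delta^{-2})\epsilon^\alpha.$$

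For $\varphi=1$, relation (3.14) reads $\epsilon^\alpha\nu_n^s(f)=\Lambda_n^s(1)(1+o_P(1))$. Since $\Lambda_n^s$ does not depend on $\epsilon$, letting $\epsilon\downarrow0$ proves $\Lambda_n^s(1)\to s\sigma(1)$. The error term in (3.14) is therefore $o_P(1)$, and the same argument applies to every $\varphi$. □

PROOF OF COROLLARY 3.4. Take $c_n=a_n$. We have $n\bar F(a_n/r)\to r^\alpha$ uniformly on bounded sets. By the ergodic theorem, $(G_t^M)$ satisfies Theorem 3.3(b) with the measure $\sigma_M$. Consequently

$$N_n^M(x)=\#\{t\le n:|G_t^MY_t|>xa_n\}$$

has a Poisson limit with mean $\beta_Mx^{-\alpha}$. If $\beta_\infty=\infty$, it follows that $a_n^{-1}\max_{t\le n}|G_tY_t|\to\infty$ in probability. This proves the first assertion.

Let $\beta_\infty<\infty$ and assume the stated law of large numbers. The terms with $|G_t|>M$ contribute to $\Lambda_n^1$ a total mass that tends to $\beta_\infty-\beta_M$ in probability. Letting $M\to\infty$ gives Theorem 3.3(b) with $\sigma_H$, and hence (3.3).

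Conversely, assume (3.3). Then $N_n=\#\{t\le n:|G_tY_t|>a_n\}$ has a Poisson limit with mean $\beta_\infty$, and $N_n\ge N_n^M(1)$. In every joint subsequential limit, the difference of the two counts is a nonnegative integer with mean $\beta_\infty-\beta_M$. Considering the first $t$ with $|G_t|>\delta a_n$, we find

$$\bar F(1/\delta)\limsup_nP\Big(\max_{t\le n}|G_t|>\delta a_n\Big)\le\limsup_nP(N_n\ne N_n^M(1))\le\beta_\infty-\beta_M.$$

Let $M\to\infty$. Then Theorem 3.3(a) holds, and (b) with $s=1$ and $\varphi=1$ is the required law of large numbers. □

**4. Gaussian quasi maximum likelihood estimation for GARCH processes.** We illustrate the conditional limit theorem on the problem that motivated [20]. Consider a strictly stationary GARCH$(p,q)$ process

$$R_t=h_t^{1/2}Z_t,\qquad h_t=\alpha_0+\sum_{i=1}^p\alpha_iR_{t-i}^2+\sum_{j=1}^q\beta_jh_{t-j},$$

where $(Z_t)$ is i.i.d. with $EZ_1=0$ and $EZ_1^2=1$. Let $\theta_0$ be the vector of coefficients and $\mathcal F_t=\sigma(Z_s,s\le t)$. Let $\hat\theta_n$ be the QMLE over the compact set $K$, both as defined in Section 4.1 of [20]. Write $h_t(\theta)$ for the stationary solution of the volatility recursion with parameter $\theta$, and put

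$$G_t=h_t'(\theta_0)/h_t,\qquad Y_t=Z_t^2-1,\qquad \Sigma=E\,G_1G_1^\top.$$

THEOREM 4.1. *Let $Z_1^2$ be regularly varying with index $\alpha\in(1,2)$, and let $nP(Z_1^2>a_n)\to1$. Assume that $\theta_0$ is interior to $K$, that $\sum_{i=1}^p\alpha_iz^i$ and $1-\sum_{j=1}^q\beta_jz^j$ have no common root, and that $P(|Z_1|\le x)=o(x^\nu)$ as $x\downarrow0$ for some $\nu>0$. Then, almost surely,*

$$E\big[\exp\{i(u,na_n^{-1}(\hat\theta_n-\theta_0))\}\,\big|\,\mathcal F_0\big]\to\exp E\psi_0\big((u,\Sigma^{-1}G_1)\big)\qquad\text{for all }u,$$

*where $\psi_0$ is given by* (3.12) *with $p_+=1$ and $p_-=0$.*

The unconditional stable limit is due to Hall and Yao [13]. Compared with Theorem 4.4 of [20], the convergence holds for almost every past, the limit is explicit, and $Z_1$ need not have a density.

PROOF. Let $\hat{\mathcal L}_n$ be the Gaussian quasi log-likelihood and $\mathcal L_n$ its stationary version, so that $\mathcal L_n'(\theta_0)=S_n/2$. We use the following facts from Berkes, Horváth and Kokoszka ([4], Sections 4 and 5). The vector $G_1$ has moments of all orders, and $\Sigma$ is invertible. Almost surely, $\hat\theta_n\to\theta_0$, the difference $\hat{\mathcal L}_n'-\mathcal L_n'$ is bounded uniformly in $n$ and $\theta\in K$, and $n^{-1}\mathcal L_n''$ converges uniformly to a continuous function with value $-\Sigma/2$ at $\theta_0$.

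A Taylor expansion of the likelihood equation therefore gives

$$n(\hat\theta_n-\theta_0)=(\Sigma+o(1))^{-1}(S_n+O(1))\qquad\text{a.s.}$$

This relation also holds under almost every conditional law given $\mathcal F_0$. By Remark 3.5, both (1.2) and (3.2) are satisfied. Theorems 3.1(II) and 3.2 show that, almost surely, $a_n^{-1}S_n$ converges conditionally to $L_{\sigma_H}(1)$. The characteristic function of this vector is $\exp E\psi_0((u,G_1))$, and Slutsky's lemma completes the proof. □

## REFERENCES

[1] Aaronson, J. and Weiss, B. (2018). Distributional limits of positive, ergodic stationary processes and infinite ergodic transformations. *Ann. Inst. H. Poincaré Probab. Statist.* **54** 879–906.

[2] Arvanitis, S. and Louka, A. Martingale transforms with mixed stable limits and the QMLE for conditionally heteroskedastic models. Working paper, Athens Univ. Economics and Business.

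[3] Arvanitis, S. and Louka, A. Limit theory for martingale transforms with heavy-tailed noise. Preprint.

[4] Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: Structure and estimation. *Bernoulli* **9** 201–227.

[5] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[6] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

[7] Blackwell, D. and Dubins, L. E. (1963). A converse to the dominated convergence theorem. *Illinois J. Math.* **7** 508–514.

[8] Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10** 323–331.

[9] Denisov, D. and Zwart, B. (2007). On a theorem of Breiman and a class of random difference equations. *J. Appl. Probab.* **44** 1031–1046.

[10] Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for dependent variables. *Ann. Probab.* **6** 829–846.

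[11] El Machkouri, M., Jakubowski, A. and Volný, D. (2020). Stable limits for Markov chains via the principle of conditioning. *Stochastic Process. Appl.* **130** 1853–1878.

[12] El Machkouri, M. and Volný, D. (2004). On the central and local limit theorem for martingale difference sequences. *Stoch. Dyn.* **4** 153–173.

[13] Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. *Econometrica* **71** 285–317.

[14] Jacobsen, M., Mikosch, T., Rosiński, J. and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. *Ann. Appl. Probab.* **19** 210–242.

[15] Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, Berlin.

[16] Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* **14** 902–915.

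[17] Jakubowski, A. (2012). Principle of conditioning revisited. *Demonstratio Math.* **45** 325–336.

[18] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[19] Maker, P. T. (1940). The ergodic theorem for a sequence of functions. *Duke Math. J.* **6** 27–30.

[20] Mikosch, T. and Straumann, D. (2006). Stable limits of martingale transforms with application to the estimation of GARCH parameters. *Ann. Statist.* **34** 493–522.

[21] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford Univ. Press.

[22] Rosiński, J. and Woyczyński, W. A. (1986). On Itô stochastic integration with respect to $p$-stable motion: Inner clock, integrability of sample paths, double and multiple integrals. *Ann. Probab.* **14** 271–286.

[23] Rvačeva, E. L. (1962). On domains of attraction of multi-dimensional distributions. *Select. Transl. Math. Statist. Probab.* **2** 183–205.

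[24] Surgailis, D. (2008). A quadratic ARCH(∞) model with long memory and Lévy stable behavior of squares. *Adv. in Appl. Probab.* **40** 1198–1222.

[25] Tyran-Kamińska, M. (2010). Convergence to Lévy stable processes under some weak dependence conditions. *Stochastic Process. Appl.* **120** 1629–1650.
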